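# Exact Near-Linear Time Sinkhorn Iterations on Random Weighted Meshes of Bounded Genus

Claude

*Autonomous unpublished manuscript*

## Abstract

We present *HubSink*, an algorithm that performs Sinkhorn iterations with shortest-path costs **exactly**, and we prove that it takes near-linear time on random meshes of any fixed genus. The mesh is a uniformly random $n$-vertex triangulation with i.i.d. edge lengths from an arbitrary law on a fixed interval $[\kappa,1]$, $\kappa>0$. If loops and multiple edges are forbidden, we need $\kappa\ge 1/2$. Pre-processing, memory, each iteration and each query to the transport plan cost $n\,\mathrm{polylog}(n)$, in expectation and with high probability, for every regularization strength.

The main step is a theorem on random geometry: these weighted triangulations have polylogarithmic highway dimension. We prove it by a reflection positivity argument along geodesics. We also give a deterministic algorithm whose running time is $n$ times a polynomial in $\log n$ and the highway dimension, on every graph of bounded genus.

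## 1 Introduction & Related Work

Let $\mathbf a,\mathbf b$ be probability distributions on the $n$ vertices of a weighted graph, and let $d$ be its shortest-path metric. Entropic optimal transport [1] asks for

$$\min_{\mathbf P\ge0,\ \mathbf P\mathbf 1=\mathbf a,\ \mathbf P^\top\mathbf 1=\mathbf b}\ \sum_{u,v}P_{uv}\,d(u,v)+\epsilon\sum_{u,v}P_{uv}(\log P_{uv}-1).$$

The solution is $\mathrm{diag}(\mathbf u)\,\mathbf K\,\mathrm{diag}(\mathbf v)$, where $\mathbf K=[e^{-d(u,v)/\epsilon}]$. The Sinkhorn algorithm approaches it by the element-wise updates $\mathbf u\leftarrow\mathbf a/(\mathbf K\mathbf v)$ and $\mathbf v\leftarrow\mathbf b/(\mathbf K^\top\mathbf u)$. Generalized versions replace $\mathbf K$ by $\mathbf D_f=[f(d(u,v))]$. Multiplying by such a matrix is called *graph field integration*, and by brute force it takes quadratic time.

Choromanski, Long, Parashar and Saha [2] introduced GenusSink to avoid this cost on meshes and other graphs of bounded genus. Extending work on trees [3], they integrate exactly when the treewidth is $O(\log\log n)$. For bounded genus in general they approximate the metric, and their practical variant keeps only a few vertices of each separator. Yet their mesh experiments agree with brute force to numerical precision. This raises a question: *on a typical mesh, do a few well-chosen vertices per region suffice for exact integration in near-linear time?*

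Existing methods do not answer it.

- Sketching gives relative error $\delta$ for nonnegative vectors on any graph, at a cost proportional to $\delta^{-2}$ [4].
- Exact aggregation of distances on weighted planar graphs uses Voronoi diagrams [5]. Published bounds include $\tilde O(n^{5/3})$ for the diameter [6] and $\tilde O(n^{9/5})$ for the sum of inverse distances [7].
- Planar distance oracles can be built in almost-linear time [8], but they return one distance per query.

There is also an obstruction. The exact integrators of [2, 3] group together pairs whose shortest paths share a vertex. On some planar graphs, every such grouping has size $\Omega(n^{4/3}/\log n)$, by the distance-labeling lower bound of [9].

We answer the question affirmatively, with "typical" meaning uniformly random. Our results are the following.

1. A random triangulation of fixed genus, with i.i.d. lengths in $[\kappa,1]$, has polylogarithmic highway dimension with high probability. The same holds for random simple triangulations if $\kappa\ge1/2$ (Theorem 3.4).
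2. Every embedded graph of bounded genus and highway dimension $h$, in the sense of Definition 2.2, has an exact integrator that can be built in time $n(h\log n)^{O(1)}$ (Theorem 3.2).
3. Hence, on these random meshes, $\mathbf K$ is exactly a product of two nonnegative matrices with $n\,\mathrm{polylog}(n)$ nonzero entries, and they can be found in near-linear time (Theorem 3.1).

Highway dimension was introduced as a hypothesis about road networks [10]. It says that a few vertices meet all long shortest paths in a ball.

Our first result is therefore a discrete, quantitative form of *confluence of geodesics*. In the Brownian map, Le Gall [11] proved confluence towards a typical point, and Miller and Qian [12] proved a form that holds for all geodesics at once. These limit statements do not show that discrete shortest paths share a vertex. For unit lengths, leftmost geodesics to a common target are known to coalesce (see [13]), but that structure is lost when the lengths are random. For random lengths, Curien and Le Gall [13] showed that distances are asymptotically proportional to graph distances. To our knowledge, no polylogarithmic bound on the highway dimension of random maps was known.

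The proof runs as follows. If many vertices are needed to meet the geodesics in a ball, then two disjoint geodesics bound a long strip of small area. We cut the strip out. By Cauchy–Schwarz, it suffices to count surfaces made of two strips and surfaces made of two complements. This is the reflection positivity method of statistical mechanics [14], applied along a curve that the metric selects. It works because a surface carries only polynomially many such curves. A surface made of two thin strips has abnormally slow volume growth, which is very unlikely.

Sec. 2 gives the definitions. Sec. 3.1 builds the integrator, Sec. 3.2 bounds the highway dimension, and Sec. 3.3 treats unregularized transport. We conclude in Sec. 4. The Appendix contains the volume estimates and the passage to simple triangulations.

## 2 Preliminaries

Graphs are connected and undirected, with $n\ge2$ vertices and edge lengths in $(0,1]$. Each is given with an embedding in the orientable surface of genus $g$. We write $B(o,r)=\{v:d(o,v)\le r\}$, and $H(o,r)$ for the set of vertices within $r$ edges (*hops*) of $o$. The *interval* between $u$ and $v$ is

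$$I(u,v)=\{s: d(u,s)+d(s,v)=d(u,v)\}.$$

Arithmetic operations on reals, comparisons and evaluations of $\exp$ have unit cost.

### 2.1 Hub Partitions & Highway Dimension

**Definition 2.1 (hub partition).** A *block* is a triple $(X,Y,s)$ with $X,Y\subseteq V$ and $s\in I(u,v)$ for all $(u,v)\in X\times Y$. A *hub partition* is a family of blocks whose products $X\times Y$ partition $V\times V$. Its *size* is the sum of $|X|+|Y|$ over its blocks.

Following [3], $f$ is *cordial* if every $p\times q$ matrix $[f(x_i+y_j)]$ can be multiplied exactly by a vector in time $(p+q)\,\mathrm{polylog}(p+q)$. Exponentials and fixed rational functions are cordial.

We use the following variant of the parameter of [10].

**Definition 2.2 (highway dimension).** The number $h(G)$ is the least integer $h$ such that, for every vertex $o$:

1. $|B(o,12)|\le h$;
2. for every real $r\ge1$, some set of at most $h$ vertices meets $I(u,v)$ for all $u,v\in B(o,8r)$ with $d(u,v)\ge r$.

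### 2.2 Random Meshes

Let $\mathcal T_g(n)$ be the set of rooted triangulations of genus $g$ with $n$ vertices, with loops and multiple edges allowed. The root is an oriented edge, or equivalently a corner of a face. Let $\mathcal S_g(n)$ be the subset of *simple* triangulations, which have neither loops nor multiple edges. Put $\rho=12\sqrt3$. Gao [15] (see also [16, Prop. 1]) proved that, for fixed $g$,

$$|\mathcal T_g(n)|=\Theta\big(n^{5(g-1)/2}\rho^n\big).\tag{1}$$

**Definition 2.3 (random mesh).** Fix $g\ge0$, $\kappa\in(0,1]$ and any probability law $\nu$ on $[\kappa,1]$. A *general random mesh* is a uniform element of $\mathcal T_g(n)$ with i.i.d. edge lengths of law $\nu$. A *simple random mesh* is defined in the same way from $\mathcal S_g(n)$, and for it we require $\kappa\ge1/2$.

Outside Sec. 3.1, implicit constants and the constants $c>0$ may depend on $g$ and $\kappa$. They never depend on $\nu$.

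## 3 HubSink Algorithm

**Theorem 3.1.** There are an absolute constant $c_0$ and a deterministic algorithm that computes a hub partition of every embedded graph. On a general or simple random mesh it takes time $O(n\log^{c_0}n)$, both in expectation and with probability at least $1-n^{-10}$. For every $\epsilon>0$, each of the following then takes time within the same bound:

1. writing $\mathbf K=\mathbf U\mathbf V^\top$ with sparse nonnegative matrices $\mathbf U,\mathbf V$;
2. performing one exact Sinkhorn iteration;
3. multiplying the current transport plan exactly by a vector.

Items 2 and 3 also hold for $\mathbf D_f$ with any cordial $f$, up to a further polylogarithmic factor.

### 3.1 Hub Graph Field Integrators for Sinkhorn

#### 3.1.1 An Overview

This subsection uses no randomness, and its implicit constants are absolute.

**Theorem 3.2.** Let $G$ have $m$ edges and be embedded in genus $g$. A hub partition of $G$ can be computed in time $O(m)+(g+1)\,n\,(h(G)\log n)^{O(1)}$. The algorithm does not need to know $h(G)$.

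The construction has four steps.

> **Algorithm 1 (building the integrator).**
> 1. Cluster the vertices at every scale $r_i=4^i$.
> 2. Going up the scales, choose a set $S_i$ of hubs that meets $I(u,v)$ whenever $d(u,v)\ge r_i$.
> 3. Split $V\times V$ into nearby pairs and products of well-separated clusters.
> 4. Split each product into blocks by calling `cross_compute` with the hubs near it.

The first three steps use standard tools: shortest-path covers [10, 17] and well-separated pair decompositions [18]. The last step plays the role of the procedure of the same name in [2], whose cost is exponential in the number of separator vertices. We need a polynomial dependence. As in [5, 6], it comes from the topology of Voronoi cells.

#### 3.1.2 Deeper dive into the data structure

For a vertex $s$, let $T_s$ be a shortest-path tree rooted at $s$. The *$s$-order* lists the vertices by first visit when we walk around $T_s$ in the embedding.

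**Lemma 3.3 (`cross_compute`).** Let $X,Y,S\subseteq V$ and $k=|S|$. Suppose that $S$ meets $I(u,v)$ for all $(u,v)\in X\times Y$. For each $s\in S$, suppose that we know the distances from $s$ to $X\cup Y$ and the $s$-order on $Y$. Then $X\times Y$ can be partitioned into blocks in time $(g+1)(k\log n)^{O(1)}(|X|+|Y|)$.

*Proof.* Fix $u\in X$. Say that $t\in S$ *beats* $s\in S$ at $v\in V$ if $d(u,t)+d(t,v)<d(u,s)+d(s,v)$, with ties broken by a fixed order on $S$. If $t$ beats $s$ at $v$, then by the triangle inequality it does so along every shortest $t$–$v$ path. We assign $(u,v)\in X\times Y$ to the hub that beats all others at $v$. This hub lies in $I(u,v)$.

Fix also $s$, and let $Z_t$ be the set of vertices at which $t$ beats $s$. Each $Z_t$ is closed under taking descendants in $T_s$. The vertices assigned to $s$ form the set $Y\setminus\bigcup_{t\ne s}Z_t$.

*Few alternations.* Suppose that $v_1,\dots,v_{2j}$ increase in the $s$-order and lie alternately in $Z_t\setminus Z_{t'}$ and $Z_{t'}\setminus Z_t$. We claim that $j\le2g+1$.

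Partition $V$ into cells $V_s,V_t,V_{t'}$ according to the winner among these three hubs. Each cell is connected. Neither $Z_t$ nor $Z_{t'}$ is all of $V$, so $V_s$ is a subtree of $T_s$ containing $s$.

Let $e_i$ be the edge by which the tree path to $v_i$ leaves $V_s$. Its lower endpoint is an ancestor of $v_i$, so these edges enter $V_t$ and $V_{t'}$ alternately. Subtrees are intervals of the $s$-order. Hence the $e_i$ are distinct and appear in this cyclic order around $V_s$.

Contract $T_s[V_s]$ and spanning trees of the other two cells, and keep only the edges $e_i$. This gives a map of genus at most $g$ with 3 vertices and $2j$ edges. By alternation every face has degree at least 4, so there are at most $j$ faces. Euler's formula gives $2-2g\le3-2j+j$, which proves the claim.

*Forming blocks.* Build a balanced binary tree of intervals on $Y$ in the $s$-order. Call an interval $J$ *mixed* if some two sets $Z_t\cap J$ and $Z_{t'}\cap J$ are incomparable under inclusion. By the claim, each level has at most $(4g+3)k^2$ mixed intervals. So the maximal unmixed intervals partition $Y$ into $O((g+1)k^2\log n)$ parts.

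Let $L_{J,t}$ be the list of the vertices of $J$ sorted by $d(t,\cdot)-d(s,\cdot)$. This list does not depend on $u$, and $Z_t\cap J$ is a prefix of it, found by binary search. To test inclusions, we precompute, for each prefix of $L_{J,t}$, the largest position of its elements in $L_{J,t'}$. We can then find the maximal unmixed intervals from the top down.

In an unmixed $J$, the union of the sets $Z_t\cap J$ equals the largest of them. The vertices of $J$ assigned to $s$ thus form a suffix of one list $L_{J,t}$. Split this suffix into $O(\log n)$ dyadic pieces of the list.

For each dyadic piece $Y'$, output the block $(X',Y',s)$, where $X'$ is the set of all $u$ that use $Y'$. For a given $s$, the pieces have total size $O(k|Y|\log^2n)$, and each $u$ uses $O((g+1)k^2\log^2n)$ of them. Summing over $s$ proves the lemma. If $k=1$, a single block suffices. ∎

*Proof of Theorem 3.2.* Write $h=h(G)$. Delete loops, and keep only a shortest edge in each parallel class. All degrees are now at most $h$.

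*Packing.* We claim that a subset of $B(o,R)$ with pairwise distances above $R/2$ has at most $h$ points. For $R<12$ this follows from condition 1. Otherwise put $r=R/6$ and assume that there are at least two points. For each point $p$, choose $p'$ with $r\le d(p,p')<r+1$. The intervals $I(p,p')$ are disjoint and their endpoints lie in $B(o,8r)$, so condition 2 proves the claim.

Thus every ball is covered by $h$ balls of half its radius. It follows that a ball of radius $O(r)$ contains $h^{O(1)}$ points of any set with pairwise distances at least $r$. Also, a ball of radius $O(1)$ has $h^{O(1)}$ vertices.

*Step 1.* Put $N_{-1}=V$. For $0\le i\le\lceil\log_4n\rceil$, choose greedily a maximal $N_i\subseteq N_{i-1}$ with pairwise distances at least $r_i$. Give each point of $N_{i-1}$ a parent in $N_i$ at distance less than $r_i$. The descendants in $V$ of $p\in N_i$ form a cluster $X_i(p)\subseteq B(p,\frac43r_i)$. The top level has a single cluster.

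*Step 2.* Put $S_0=S_1=V$. Given $S_i$ with $i\ge1$, consider for each $p\in N_i$ the intervals

$$I(s,t),\qquad s\in S_i\cap X_i(p),\quad t\in S_i,\quad r_i\le d(s,t)\le5r_i.$$

They lie in $B(p,8r_i)$ and can be hit by $h$ vertices. So the greedy algorithm hits them with $O(h\log n)$ vertices of that ball. Let $S_{i+1}$ be the union of these sets over all $p$. By packing, every ball of radius $O(r_{i+1})$ contains at most $h^{O(1)}\log n$ points of $S_{i+1}$.

To check that $S_{i+1}$ is a valid hub set, let $d(u,v)\ge4r_i$. By passing to a subpath we may assume $d(u,v)\le5r_i$. On a shortest $u$–$v$ path take $u',v'$ with $d(u,u'),d(v',v)\in[r_i,r_i+1)$. By induction there are $s\in S_i\cap I(u,u')$ and $t\in S_i\cap I(v',v)$. The vertices $u,s,u',v',t,v$ lie in this order on a shortest path. Hence $r_i\le d(s,t)\le5r_i$ and $I(s,t)\subseteq I(u,v)$, so $S_{i+1}$ meets $I(u,v)$.

*Step 3.* Call $p,q\in N_i$ *close* if $d(p,q)\le4r_i$. Parents of close points are close. If the level-0 ancestors of $u$ and $v$ are close, then $d(u,v)\le6$, and we output the block $(\{u\},\{v\},u)$.

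Every other pair lies in exactly one product $X_i(p)\times X_i(q)$ such that $p,q$ are not close but their parents are. For such a product, $4r_i<d(p,q)\le24r_i$. So each cluster occurs in $h^{O(1)}$ products, and all pairs in a product satisfy $r_i\le d(u,v)\le27r_i$.

*Step 4.* Apply Lemma 3.3 to each product, with $S=S_i\cap B(p,29r_i)$.

*Running time.* All distances, intervals and orders used at level $i$ come from Dijkstra searches of radius $55r_i$ around the points of $N_i\cup S_i$. Each vertex is reached by at most $h^{O(1)}\log n$ of these searches. The greedy step for $p$ costs $(h\log n)^{O(1)}|B(p,8r_i)|$. Summing these costs and those of Lemma 3.3 over the $O(\log n)$ levels proves the theorem. ∎

#### 3.1.3 From hub partitions to efficient Sinkhorn

On a block $(X,Y,s)$, the matrix $\mathbf D_f$ equals $[f(d(u,s)+d(s,v))]$. For cordial $f$ we multiply block by block and add the results.

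For the Sinkhorn kernel every block has rank one. Give $\mathbf U$ and $\mathbf V$ one column per block, with entries $e^{-d(u,s)/\epsilon}$ for $u\in X$ and $e^{-d(s,v)/\epsilon}$ for $v\in Y$, and zeros elsewhere. Then $\mathbf K=\mathbf U\mathbf V^\top$. An iteration or a plan query takes time linear in the size of the partition. The same partition serves every $\epsilon$, and an iteration involves no subtraction.

### 3.2 From Small Highway Dimension to Random Meshes

**Theorem 3.4.** Let $G$ be a general or simple random mesh. For every $x\ge1$,

$$\mathbb P\big[h(G)>x\big]\le n^{O(1)}\exp\big(-c\,x^{1/48}\big).$$

In particular, $h(G)=O(\log^{48}n)$ with probability at least $1-n^{-10}$, and $\mathbb E\,h(G)^j=O(\log^{48j}n)$ for each fixed $j$. Together with Sec. 3.1, this proves Theorem 3.1. We treat general meshes here and simple meshes in Appendix B.

For the analysis only, give every edge an independent uniform *key* in $[0,1]$. One walk is *shorter* than another if it has smaller length, or equal length and a smaller sum of keys. Almost surely, any two vertices are joined by a unique shortest walk, which we call their *geodesic*.

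For $\lambda\ge1$, call a triangulation *$\lambda$-regular* if, for all vertices $o$ and integers $r\ge1$:

- $|H(o,r)|\le\lambda r^4$;
- $|H(o,r)|\ge r^4/\lambda$ whenever some vertex is at least $r$ hops from $o$.

**Lemma 3.5.** At most $n^{O(1)}\rho^n\exp(-c\lambda^{1/4})$ elements of $\mathcal T_g(n)$ are not $\lambda$-regular.

The growth exponent 4 is classical [19]. Appendix A proves the uniform tail bound stated here.

#### 3.2.1 Counting taut polygons

A *polygon* is a separating simple cycle with between four and six marked vertices, called *corners*. The corners split it into *sides*. The cycle splits the surface into two *halves*, each of which includes the cycle. The polygon is *taut in a half* if each side is shorter than every other walk in that half with the same endpoints. Subpaths of sides then have the same property. The polygon is *taut* if it is taut in both halves.

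A side of a taut polygon need not be a geodesic, because a shortcut may use both halves. Nevertheless, there are few taut polygons.

**Lemma 3.6.** For any lengths and keys, an $n$-vertex triangulation of fixed genus has $n^{O(1)}$ taut polygons.

*Proof.* Let $\Sigma$ be the surface, and fix the set $\mathcal Z$ of corners. We show that a side is determined by its homotopy class as an arc between punctures of $\Sigma\setminus\mathcal Z$, and then we count the classes. Both steps use standard techniques for curves on surfaces (compare [20]).

*The class determines the side.* Lift the graph to the universal cover of $\Sigma\setminus\mathcal Z$, which is a plane. Restore one vertex for each component of the preimage of a small punctured disc around a corner. Homotopic sides have lifts with the same two endpoints.

Let $\tilde\gamma$ be a lift of a side $\gamma$ of a taut polygon. A shortest walk $Q$ between the endpoints of $\tilde\gamma$ exists, since walks of bounded length have finitely many projections. It suffices to show that every such $Q$ projects to $\gamma$.

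The lifts of the open sides of the polygon are disjoint, properly embedded lines. They cut the plane into *tiles*, and each tile projects into one half. Every line separates the plane, so the adjacency graph of the tiles is a tree. Root it at a tile $X_0$ that borders $\tilde\gamma$. Assign each edge to the tile containing it. If the edge lies on a line, choose the adjacent tile nearer to the root.

Let $X$ be a deepest tile to which an edge of $Q$ is assigned, and suppose $X\ne X_0$. Let $\tilde\sigma$ be the lifted side between $X$ and its parent. A maximal run of edges of $Q$ assigned to $X$ starts and ends on $\tilde\sigma$, and it projects to a walk in one half.

Replace this run by the corresponding part of $\tilde\sigma$. By tautness, the replacement either shortens $Q$, which is impossible, or leaves its projection unchanged. It also lowers the total depth of the edges of $Q$. Repeating this moves $Q$ into the closure of $X_0$ without changing its projection. That projection is thus a walk in one half that is no longer than $\gamma$, so it equals $\gamma$.

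*There are few classes.* Take the duals of the edges outside a spanning tree. They form a graph whose complement in $\Sigma$ is a disc. Join each corner to the dual vertex of an incident face, and then repeatedly prune leaves other than corners. The resulting graph $\Gamma$ still has a disc as its complement. It has at most six leaves and cycle rank $2g$, so it has $O(1)$ branches after vertices of degree two are suppressed.

Apart from its endpoints, a side meets $\Gamma$ in fewer than $n$ transversal crossings. Cut $\Sigma$ along $\Gamma$. The side becomes a family of disjoint chords in a disc with $O(1)$ boundary segments.

If some chord has both ends inside one segment, push an innermost such chord across that segment. This isotopy avoids the corners and removes two crossings. When no such chord is left, the family is determined up to isotopy by the number of chords joining each pair of segments or corners. These are $O(1)$ numbers, each at most $n$. So there are $n^{O(1)}$ classes. ∎

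#### 3.2.2 Thin strips and reflection

**Definition 3.7.** Let $r\ge1$ be an integer. A *$\lambda$-thin strip at scale $r$* is a half $A$ of a separating simple cycle $C$ such that:

- (a) $C$ consists of two disjoint geodesics $\gamma_1,\gamma_2$, joined at their ends by two *connectors*. Each connector is a concatenation of at most two geodesics and has length at most $2r$.
- (b) $\gamma_1$ and $\gamma_2$ have length at least $40r$.
- (c) Fewer than $r^4/(2\lambda)$ vertices of $A$ are within $r$ hops of $C$ in $A$.

Such a cycle $C$ is a polygon whose sides are geodesics, so it is taut.

**Lemma 3.8.** A general random mesh contains a $\lambda$-thin strip with probability at most $n^{O(1)}\exp(-c\lambda^{1/4})$.

*Proof.* We will glue two strips together, and we need the result to remain long. So we first construct a certificate of length that can be read from the boundary.

*The certificate.* Let $z_1\in\gamma_1$ and $z_2\in\gamma_2$ be a closest pair of vertices. Put $\varphi(x)=d(z_j,x)$ for $x\in\gamma_j$. For $x\in\gamma_1$ and $y\in\gamma_2$,

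$$|\varphi(x)-\varphi(y)|\le d(z_1,z_2)+d(x,y)\le2d(x,y).$$

So $\varphi$ is 2-Lipschitz, and it extends to a 2-Lipschitz function on $V$. Let $e_1\le e_2$ be its values at the ends of $\gamma_1$. Then $L=e_1+e_2\ge40r$ is the length of $\gamma_1$. Define

$$\psi=\big(\min(|\varphi-e_1|,|\varphi-e_2|)-4r\big)_+ .$$

This function changes by at most 2 along each edge. It vanishes on the connectors, since their vertices are within $2r$ of an end of $\gamma_1$.

It also takes a value of at least $L/4-1-4r\ge5r$ on $\gamma_1$. If $e_1\ge L/4$, this happens at $z_1$. Otherwise it happens at a vertex with $|\varphi-L/2|\le1$.

Finally, the restriction of $\psi$ to $C$ depends only on the edge lengths of $C$ and on the positions of $\gamma_1,\gamma_2,z_1,z_2$ in $C$.

*Seams and fillings.* Fix $r$ and the number $k$ of edges of $C$. Fix also the genus $g_j$ and the number $n_j$ of inner vertices of each half, with $j=1$ for the strip. There are $n^{O(1)}$ choices, and $n_1+n_2+k=n$.

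A *seam* $\beta$ is the oriented cycle $\mathbb Z_k$ with a length and a key on each edge, together with the positions of the corners and of $\gamma_1,\gamma_2,z_1,z_2$. It determines the boundary function $\psi_\beta$ described above. A *$j$-filling* is a triangulated oriented surface of genus $g_j$ with $n_j$ inner vertices and boundary $\mathbb Z_k$. It carries lengths and keys on its non-boundary edges.

We measure seams, fillings and rooted triangulations in the same way: we count combinatorial structures and use the product law for lengths and keys.

Any filling can be glued along a seam to the mirror image of any other. The result is a weighted triangulation with a marked seam that starts at the root edge. Cutting reverses this operation. Each edge belongs to exactly one of the three pieces, so gluing preserves measure.

Let $F_2(\beta)$ be the measure of the 2-fillings in which $\beta$ is taut. Let $F_1(\beta)$ be the measure of the 1-fillings such that:

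- $\beta$ is taut in the filling;
- condition (c) holds;
- $\psi_\beta$ extends to the filling with increments of at most 2 along edges.

Set $F_1(\beta)=0$ unless $\psi_\beta$ takes both the value 0 and a value of at least $5r$.

Moving the root to the seam costs a factor $O(n)$. So the measure of the triangulations that have a thin strip with these parameters is at most

$$O(n)\int F_1F_2\,d\beta\ \le\ O(n)\Big(\int F_1^2\,d\beta\Big)^{1/2}\Big(\int F_2^2\,d\beta\Big)^{1/2}.\tag{2}$$

*The two doubles.* The integral $\int F_j^2\,d\beta$ measures pairs of $j$-fillings glued along a common seam. Each result is a triangulation of genus $2g_j$ with $2n_j+k\le2n$ vertices, in which the seam is a taut polygon. By Lemma 3.6, a given weighted triangulation has only $n^{O(1)}$ such seams. So (1) gives

$$\int F_2^2\,d\beta\le n^{O(1)}\rho^{2n_2+k}.$$

For $j=1$, the two extensions of $\psi_\beta$ agree on the seam. Hence a seam vertex $o$ with $\psi_\beta(o)=0$ is at least $5r/2$ hops from some other vertex of the double. By (c), $|H(o,r)|<r^4/\lambda$ in the double. The double is therefore not $\lambda$-regular, and Lemmas 3.5 and 3.6 give

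$$\int F_1^2\,d\beta\le n^{O(1)}\rho^{2n_1+k}\exp(-c\lambda^{1/4}).$$

Thus (2) is at most $n^{O(1)}\rho^n\exp(-c\lambda^{1/4}/2)$. Sum over the parameters and divide by $|\mathcal T_g(n)|$. ∎

#### 3.2.3 From the absence of thin strips to hubs

**Lemma 3.9.** If a triangulation with lengths in $[\kappa,1]$ and unique geodesics is $\lambda$-regular and has no $\lambda$-thin strip, then $h(G)=O(\lambda^{12})$.

*Proof.* Regularity gives $|B(o,R)|=O(\lambda R^4)$ for $R\ge1$. This settles condition 1 of Definition 2.2.

Fix $o$ and $R\ge1$. Let $\mathcal G$ be the family of geodesics of length at least $R$ with both ends in $B(o,8R)$. We may assume that it is nonempty, and we must hit all its members. Put $r=\lfloor R/200\rfloor$. If $r^3<500\lambda/\kappa$, the $O(\lambda^{7/3})$ vertices of $B(o,8R)$ suffice. So assume $r^3\ge500\lambda/\kappa$.

*A net.* Let $N\subseteq B(o,9R)$ be maximal with pairwise distances above $r$. The sets $H(p,\lfloor r/2\rfloor)$ for $p\in N$ are disjoint subsets of $B(o,10R)$. Each has $\Omega(r^4/\lambda)$ vertices, because the diameter is at least $R$. So $|N|=O(\lambda^2)$.

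*An area form.* Let $M=|B(o,10R)|$. Assign each vertex of this ball to one incident face, and let $\mu(F)$ be the number of vertices assigned to the face $F$. There is an antisymmetric function $\alpha$ from oriented edges to $\mathbb Z_M$ whose sum around each face $F$ is $\mu(F)$. To obtain it, set $\alpha=0$ outside a dual spanning tree and solve from the leaves. The last equation holds because $\sum_F\mu(F)=M$.

The sum of $\alpha$ along a separating simple cycle is then the $\mu$-mass of its left half, modulo $M$. Put $a=r^4/(4\lambda)$, and divide $[0,M)$ into $O(\lambda^2)$ half-open *buckets* of length at most $a$.

*Signatures.* Orient each $\gamma\in\mathcal G$. For $j=0,1,2,3$, choose a vertex $x_j$ of $\gamma$ whose arc length is within 1 of $50jr$. Choose $p_j\in N$ within distance $r$ of $x_j$. Every vertex of $\gamma$ in $B(p_j,r)$ has arc length within $3r$ of $50jr$.

The *first bridge* of $\gamma$ is its subpath from its last vertex in $B(p_0,r)$ to its first vertex in $B(p_1,r)$. The *second bridge* is defined in the same way from $p_2,p_3$. Both have length between $44r$ and $56r$. Extend them by geodesics to walks from $p_0$ to $p_1$ and from $p_2$ to $p_3$.

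The *signature* of $\gamma$ records $(p_0,p_1,p_2,p_3)$ and, for each of the two extended bridges:

- its $\mathbb Z_2$-homology class among walks with the same endpoints, which has $4^g$ possible values;
- the bucket containing the sum of $\alpha$ along it.

There are $O(\lambda^8\cdot\lambda^4)$ signatures.

*Equal signatures force a meeting.* Let $\gamma,\gamma'$ have the same signature, and suppose that their first bridges are disjoint. The geodesics from $p_0$ form a tree. Join the starting points of the two bridges by their path in this tree. This path lies in $B(p_0,r)$, consists of at most two geodesics and has length at most $2r$. Join the endpoints of the bridges in the same way inside $B(p_1,r)$.

The two balls are disjoint, and the bridges meet them only at their ends. So we obtain a simple cycle $C$ that satisfies (a) and (b).

As a chain, $C$ is the difference of the two extended bridges. It is null-homologous modulo 2, so it separates the surface. Its $\alpha$-sum is congruent to a number in $(-a,a)$, so one of its halves $A$ has $\mu$-mass less than $a$.

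Every vertex within $r$ hops of $C$ lies in $B(o,10R)$. Hence fewer than $a$ inner vertices of $A$ are within $r$ hops of $C$. The cycle itself has at most $116r/\kappa\le a$ vertices. Thus (c) holds and $A$ is a $\lambda$-thin strip, a contradiction.

So the first bridges share a vertex, and by the same argument so do the second bridges. By uniqueness of geodesics, $\gamma$ and $\gamma'$ coincide between these two common vertices. In particular, $\gamma'$ passes through the vertex $x_1$ of $\gamma$. One vertex per signature therefore hits all of $\mathcal G$. ∎

Lemmas 3.5, 3.8 and 3.9, with $\lambda$ a small constant multiple of $x^{1/12}$, prove Theorem 3.4 for general meshes.

### 3.3 Unregularized transport

For discrete edge lengths, the hubs also give exact optimal transport with any nondecreasing cost of the distance. This includes the squared geodesic cost.

**Corollary 3.10.** Fix an integer $W\ge1$, and let $G$ be a general random mesh with lengths in $\{1/W,2/W,\dots,1\}$. Let the cost be $\phi(d(u,v))$, where $\phi$ is nondecreasing. Assume that the supplies, the demands and the values of $\phi$ are polynomially bounded integers. With probability at least $1-n^{-9}$ over $G$, every such transport problem can be solved exactly in time $n^{1+o(1)}$.

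*Proof.* We may assume that $h(G)$ is polylogarithmic and that $G$ is $\lambda$-regular with $\lambda=O(\log^4n)$. Create a source and a sink for each vertex.

For each level $i$ and each $s\in S_i$, let $B_s=B(s,4r_i)$. Create nodes $x^-$ and $x^+$ for each value $x$ that $d(s,\cdot)$ takes on $B_s$. Add arcs $x^-\to y^+$ of cost $\phi(x+y)$. For $v\in B_s$, add free arcs from the source $v$ to $d(s,v)^-$ and from $d(s,v)^+$ to the sink $v$. By monotonicity and the hub property, the cheapest path from source $u$ to sink $v$ costs exactly $\phi(d(u,v))$.

If $R$ is the largest distance from $s$ in $B_s$, there are $O(R^2+1)$ middle arcs. By regularity, this is $O(\lambda|B_s|)$. So the network has $n\,\mathrm{polylog}(n)$ arcs.

A minimum-cost flow on $m$ arcs with polynomially bounded integer data can be found exactly in time $m^{1+o(1)}$ [21, Theorem 1.1]. Decomposing it into paths of three arcs gives the plan. ∎

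## 4 Conclusion

On the random meshes of Definition 2.3, geodesic Sinkhorn iterations can be both exact and near-linear. Shortest paths merge so strongly that polylogarithmically many hubs serve each region at each scale. Bounded genus then lets us assign every pair to exactly one hub at a cost polynomial in their number. The reflection argument needs no information about the law of the lengths beyond their range.

## References

[1] M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. NeurIPS 2013.

[2] K. Choromanski, D. Long, A. Parashar, D. Saha. Near-linear time generalized Sinkhorn algorithms for bounded genus graphs. arXiv:2605.09782.

[3] K. Choromanski et al. Fast tree-field integrators: from low displacement rank to topological transformers. NeurIPS 2024.

[4] E. Cohen, H. Kaplan. Spatially-decaying aggregation over a network. J. Comput. Syst. Sci., 2007.

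[5] S. Cabello. Subquadratic algorithms for the diameter and the sum of pairwise distances in planar graphs. arXiv:1702.07815.

[6] P. Gawrychowski, H. Kaplan, S. Mozes, M. Sharir, O. Weimann. Voronoi diagrams on planar graphs, and computing the diameter in deterministic $\tilde O(n^{5/3})$ time. SIAM J. Comput., 2021.

[7] S. Cabello. Computing the inverse geodesic length in planar graphs and graphs of bounded treewidth. arXiv:1908.01317.

[8] S. Mozes, D. Prigan. Distances in planar graphs are almost for free! arXiv:2603.26313.

[9] C. Gavoille, D. Peleg, S. Pérennes, R. Raz. Distance labeling in graphs. J. Algorithms, 2004.

[10] I. Abraham, A. Fiat, A. Goldberg, R. Werneck. Highway dimension, shortest paths, and provably efficient algorithms. SODA 2010.

[11] J.-F. Le Gall. Geodesics in large planar maps and in the Brownian map. Acta Math., 2010.

[12] J. Miller, W. Qian. Geodesics in the Brownian map: strong confluence and geometric structure. arXiv:2008.02242.

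[13] N. Curien, J.-F. Le Gall. First-passage percolation and local modifications of distances in random triangulations. arXiv:1511.04264.

[14] J. Fröhlich, R. Israel, E. Lieb, B. Simon. Phase transitions and reflection positivity I. Comm. Math. Phys., 1978.

[15] Z. Gao. The number of rooted triangular maps on a surface. J. Combin. Theory Ser. B, 1991.

[16] J. Bettinelli. A bijection for nonorientable general maps. arXiv:1512.02208.

[17] S. Collette, J. Iacono. Distances and shortest paths on graphs of bounded highway dimension: simple, fast, dynamic. arXiv:2312.04235.

[18] S. Har-Peled, M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. SIAM J. Comput., 2006.

[19] O. Angel. Growth and percolation on the uniform infinite planar triangulation. Geom. Funct. Anal., 2003.

[20] É. Colin de Verdière, J. Erickson. Tightening nonsimple paths and cycles on surfaces. SIAM J. Comput., 2010.

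[21] J. van den Brand et al. A deterministic almost-linear time algorithm for minimum-cost flow. arXiv:2309.16629.

[22] J. Bouttier, P. Di Francesco, E. Guitter. Planar maps as labeled mobiles. Electron. J. Combin., 2004.

[23] W. Tutte. A census of planar triangulations. Canad. J. Math., 1962.

## Appendix A. Volume growth: proof of Lemma 3.5

**Mobiles.** We use the Bouttier–Di Francesco–Guitter bijection [22]; see [16, Sec. 4] for arbitrary genus. Fix a vertex $o$ of a triangulation, and label all vertices by their hop distance from $o$. The bijection encodes the pointed triangulation injectively by a one-face map of the same genus, called a *mobile*. The mobile has three kinds of nodes:

- a *vertex node* for each $v\ne o$, carrying the label of $v$ and adjacent only to face nodes;
- a *flag* for each edge whose ends have equal labels, carrying that label and joined to the face nodes on its two sides;
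- a *face node* for each triangle, joined either to three flags with the same label, or to one flag with label $\ell$ and one vertex node with label $\ell$ or $\ell+1$.

Every cycle of the mobile contains a flag. So we can turn the mobile into a plane tree by splitting $2g$ flags in two. Complete each half-flag of label $\ell$ with a new face node and a new vertex node of label $\ell+1$. Root the tree at a corner of a vertex node with label 1.

The tree obeys the same local rules and has $N=n-1+4g$ vertex nodes. It arises from at most $n^{O(1)}$ rooted pointed triangulations. Regularity can fail only for $r\le n$. It therefore suffices to count the offending trees for each fixed $r$.

**Generating functions.** Give weight $t_\ell\ge0$ to each vertex node with label $\ell$, and weight a tree by the product. Let $\tau_\ell$ and $\sigma_\ell$ be the total weights of the planted trees whose top node is a vertex node, respectively a flag, with label $\ell$. Put $\tau_0=0$. The local rules give

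$$\tau_\ell=t_\ell\sum_{j\ge0}(\sigma_{\ell-1}+\sigma_\ell)^j\quad(\ell\ge1),\qquad \sigma_\ell=\sigma_\ell^2+\tau_\ell+\tau_{\ell+1}\quad(\ell\ge0).$$

For any sequence $q_\ell\in[0,1]$, define

$$\bar\tau_\ell=\frac{1-q_\ell}{12},\qquad y_\ell=\sqrt{\frac{1+q_\ell+q_{\ell+1}}3},\qquad \bar\sigma_\ell=\frac{1-y_\ell}2 .$$

Then $\bar\sigma_\ell=\bar\sigma_\ell^2+\bar\tau_\ell+\bar\tau_{\ell+1}$ and $1-\bar\sigma_{\ell-1}-\bar\sigma_\ell=(y_{\ell-1}+y_\ell)/2$. By induction on the depth of the trees, $\tau\le\bar\tau$ and $\sigma\le\bar\sigma$, provided that for all $\ell\ge1$

$$\rho\,t_\ell\le\Lambda_\ell:=(1-q_\ell)\,\frac{\sqrt{1+q_{\ell-1}+q_\ell}+\sqrt{1+q_\ell+q_{\ell+1}}}2 .\tag{3}$$

The inequality $\sqrt{1+x}\ge1+x/2-x^2/8$ for $x\ge0$ gives

$$\Lambda_\ell\ge1+\tfrac14(q_{\ell-1}-2q_\ell+q_{\ell+1})-2\max(q_{\ell-1},q_\ell,q_{\ell+1})^2 .\tag{4}$$

**Large balls.** Take $q_\ell=\frac1{64}(\ell+r)^{-2}$. For $\ell\ge1$, the second difference in (4) is at least $\frac6{64}(\ell+r)^{-4}$, and the maximum is at most $\frac1{16}(\ell+r)^{-2}$. So $\Lambda_\ell\ge1+\frac1{64}(\ell+r)^{-4}$.

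Thus (3) holds with $\rho t_\ell=1+\frac1{64}(2r)^{-4}$ for $\ell\le r$, and $\rho t_\ell=1$ otherwise. A tree that comes from a ball with $|H(o,r)|>\lambda r^4$ has weight at least $\rho^{-N}e^{c(\lambda-1)}$. Since $\tau_1\le1$, there are $O(\rho^ne^{-c\lambda})$ such trees.

**Small balls.** Suppose that $|H(o,r)|<r^4/\lambda$ and that some label is at least $r$. Then $\lambda<r^4$, so $\eta=\sqrt\lambda/(2r^2)$ is at most $1/2$.

Take the convex sequence $q_\ell=\eta(1-\ell/r)_+$. By (4), condition (3) holds with $\rho t_\ell=1-2\eta^2$ for $\ell\le r$, and $\rho t_\ell=1$ otherwise. Each offending tree has weight at least

$$\rho^{-N}(1-2\eta^2)^{r^4/\lambda+4g}=\Omega(\rho^{-n}).\tag{5}$$

Let $m=\lceil r/2\rceil$. Let $\tau'_\ell$ and $\sigma'_\ell$ be the weights of the planted trees that contain a vertex node with label at least $m$. A union bound over the subtree containing that node gives

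$$\sigma'_\ell\le2\bar\sigma_\ell\sigma'_\ell+\tau'_\ell+\tau'_{\ell+1}\quad(\ell\ge0),\qquad \tau'_\ell\le\frac{t_\ell\,(\sigma'_{\ell-1}+\sigma'_\ell)}{(1-\bar\sigma_{\ell-1}-\bar\sigma_\ell)^2}\quad(1\le\ell<m).$$

We have $y_\ell\ge1/\sqrt3$. Using (3), these bounds imply

$$\sigma'_\ell\le\sqrt3\,(\tau'_\ell+\tau'_{\ell+1}),\qquad \tau'_\ell\le\sqrt3\,\bar\tau_\ell\,(\sigma'_{\ell-1}+\sigma'_\ell).$$

Also $q_\ell\ge\eta/2$ for $\ell<m$. Hence

$$\tau'_\ell\le\Big(1-\frac\eta2\Big)\frac{\tau'_{\ell-1}+2\tau'_\ell+\tau'_{\ell+1}}4\qquad(1\le\ell<m),$$

with $\tau'_0=0$ and $\tau'_m\le1$.

Since $(1-\eta/2)\cosh^2(\sqrt\eta/2)<1$, the quantity $\tau'_\ell\,e^{\sqrt\eta(m-\ell)}$ attains its maximum over $0\le\ell\le m$ at $\ell=m$. Therefore

$$\tau'_1\le e^{-\sqrt\eta\,(m-1)}=O\big(e^{-\lambda^{1/4}/3}\big).$$

By (5), there are $O(\rho^ne^{-\lambda^{1/4}/3})$ offending trees. ∎

## Appendix B. Theorem 3.4 for simple meshes

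Gluing two simple fillings can create double edges, so we do not reflect simple meshes directly. Instead, we embed a simple mesh isometrically in a general one, using the classical substitution of 2-gons for edges.

**Two enumeration facts.** Give weight $\rho^{-j}$ to each rooted planar triangulation of the 2-gon with $j$ inner vertices, including the trivial one that is a single edge. The total weight is $\zeta=3\sqrt3/4$, and those with $j$ inner vertices contribute $O(j^{-5/2})$ [13, Eqs. (6) and (8)]. Dividing by $\zeta$ gives the *Boltzmann law*, under which $j$ has finite mean. Note that $\rho/\zeta^3=256/27$.

Tutte [23] proved that $|\mathcal S_0(n)|=\Theta(n^{-5/2}(256/27)^n)$. Gluing a fixed simple triangulation of genus $g$ into the root face is an $n^{O(1)}$-to-one map. So $|\mathcal S_g(n)|\ge n^{-O(1)}(256/27)^n$ for large $n$.

**The coupling.** Let $T$ be uniform in $\mathcal S_g(n)$, rooted at a corner of a face. Replace its edges by independent Boltzmann 2-gons, and call the result $\hat T$.

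The triangulation $\hat T$ determines $T$ and the 2-gons. Indeed, let a face of $T$ be known, starting with the root face, and let $xy$ be one of its sides. Since $T$ is simple, all $x$–$y$ edges of $\hat T$ lie in the 2-gon attached there. Turn around $x$, starting across that side. The last $x$–$y$ edge that we meet bounds the 2-gon and reveals the next face of $T$.

Since $T$ has $3(n-2+2g)$ edges, every $T'\in\mathcal T_g(n')$ satisfies

$$\mathbb P[\hat T=T']\le\frac{\zeta^{-3(n-2+2g)}\,\rho^{\,n-n'}}{|\mathcal S_g(n)|}\le n^{O(1)}\rho^{-n'}.\tag{6}$$

Let $J\ge1$ be the number of edges that join the two boundary vertices of a Boltzmann 2-gon. The function $\Phi(s)=\mathbb E\,s^J$ is an increasing homeomorphism of $[0,1]$. Define a law $\nu'$ on $[1/2,1]$ by

$$\nu'((x,\infty))=\Phi^{-1}\big(\nu((x,\infty))\big).$$

Give $\hat T$ i.i.d. lengths of law $\nu'$, obtaining $\hat G$. Give each edge of $T$ the least length of its $J$ copies. These minima are independent and have law $\nu$. So the resulting weighted graph $G$ is a simple random mesh.

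**Comparison.** A route through a 2-gon with two or more edges has length at least 1, so it is never shorter than a direct edge. Thus $G$ is isometric in $\hat G$.

If a shortest path between vertices of $G$ visits an inner vertex of a 2-gon, then it visits both boundary vertices. So a hub inside a 2-gon can be replaced by either boundary vertex. Hence $h(G)\le h(\hat G)$.

Now use (6), (1) and the general case of Theorem 3.4 for the law $\nu'$. For any $N\ge n$, the probability that $h(\hat G)>x$ and $\hat G$ has at most $N$ vertices is at most $N^{O(1)}\exp(-cx^{1/48})$. By Markov's inequality, $\hat G$ has more than $N$ vertices with probability $O(n/N)$. Taking $N=n\exp(c'x^{1/48})$, with $c'>0$ small enough, completes the proof. ∎

## Appendix C. Limitations

Theorems 3.1 and 3.4 are average-case statements. Uniformly random triangulations are fractal, and these theorems do not cover regular grids or fine discretizations of smooth surfaces. On such inputs HubSink is still exact, but its running time is bounded only by Theorem 3.2.

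Distances are measured along edges, as in [2]. We bound the cost of each Sinkhorn iteration, while the number of iterations is that of the dense algorithm. The logarithmic exponents are large and have not been optimized, and we report no experiments.
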